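\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator*{\minimize}{minimize}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{deff}{Definition}

\title{\bf Packing Numbers Determine the Rate of\\ Distributed Proximal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that minimize a sum of private nonsmooth convex costs over a graph $G$ of diameter $D$. Latafat, Stella and Patrinos proved that their primal-dual algorithm converges linearly for piecewise linear-quadratic costs, and left open how the rate depends on $G$ and how the agents should precondition the problem. We answer both questions on every connected graph. Let $K$ be an error bound constant of the problem, defined without reference to $G$, and let $\Psi(G)=\max_{r\le D} r\sqrt{P(r)}$, where $P(r)$ is the largest number of nodes at mutual distance at least $r$. With edge weights that the agents can compute themselves, and a local averaging step, the algorithm reaches accuracy $\varepsilon$ in $O(K\Psi(G)\log(2D)\log(1/\varepsilon))$ communication rounds. Every method built from proximal steps and linear combinations needs $\Omega(K\Psi(G)\log(1/\varepsilon))$ rounds, even with adaptive parameters and unlimited messages. The governing quantity is thus neither the spectral gap nor the diameter: in the worst case a three-dimensional grid is as fast as the complete graph. For the algorithm without averaging we find the best rate over all fixed stepsizes up to universal constants.
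\end{abstract}

\section{Introduction}

This paper concerns the number of communication rounds that $N$ agents need to solve
\begin{equation}\label{eq:problem}
\minimize_{x\in\R^n}\ \sum_{i=1}^N f_i(x)+g_i(C_ix),
\end{equation}
where the convex functions $f_i,g_i$ and the matrix $C_i$ are known to agent $i$ only. The functions may be nonsmooth or extended-valued and are accessed through proximal mappings. Messages travel along the edges of a graph $G$.

In many applications the costs are piecewise linear-quadratic (PLQ). Linear and quadratic programs, constrained predictive control, support vector machines and the lasso are of this kind. The solution of such a problem is often fixed by a few constraints or data points. Nobody knows in advance which agents hold them, or how many agents hold the same one.

Latafat, Stella and Patrinos \cite{LSP} derived a distributed algorithm for \eqref{eq:problem} from the splitting of \cite{AFBA}. It contains the method of \cite{CP}, has no inner loops, and converges linearly on PLQ problems. Their proof applies metric subregularity to an operator in which costs and graph are mixed, so it does not show the effect of either. They named the influence of the topology on the rate, and distributed preconditioning, as open directions. Our goal is to separate the costs from the graph and to find the best possible dependence on each.

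Existing bounds are mostly spectral. For smooth strongly convex costs, the rate of ADMM is expressed through Laplacian eigenvalues in \cite{Shi}. Optimal methods for that class are given in \cite{S17}, and for Lipschitz costs in \cite{S18}. The lower bounds there, which build on \cite{AS}, involve the diameter, or the spectral gap of specially chosen graphs. With private nonsmooth terms, strong convexity alone gives no uniform linear rate \cite{ARYS}. Linear convergence for PLQ costs was extended to randomized and gossip methods in \cite{LFP,vE}, and \cite{YX} gives a rate in terms of the spectral gap under strong convexity and calmness. In \cite{BCN,BB} splitting methods are designed with the help of algebraic connectivity or performance estimation. As far as we know, no matching bounds on a given graph were available for PLQ problems with a condition number that is independent of how the data are distributed.

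We use such a condition number, denoted by $K$. For a linear system, $K$ is at most one plus the usual condition number, however the equations are distributed or duplicated. The main results are:
\begin{enumerate}[(i)]
\item With the best fixed stepsizes, the worst-case linear rate of the algorithm of \cite{LSP} is $1-\Theta(1/(K^2H(G)))$. Here $2H(G)$ is the smallest maximal commute time of a reversible random walk on $G$.
\item A local averaging step reduces the number of rounds per digit of accuracy to $O(K\sqrt{H(G)})$. Moreover $\sqrt{H(G)}=O(\Psi(G)\log(2D))$, and weights attaining this bound can be computed in a distributed way.
\item No method that uses proximal steps and linear combinations can do with fewer than $\Omega(K\Psi(G))$ rounds per digit.
\end{enumerate}
The bounds in (ii) and (iii) differ by at most a factor of order $\log(2D)$, and only by a constant on paths, expanders, hypercubes and grids of dimension at least three. They also show that simulating a fusion center over a spanning tree is not optimal. That costs order $D$ rounds per step and, by (iii) for the complete graph, order $K\sqrt N$ steps per digit. On a cycle the total is $KN^{3/2}$, while (ii) gives $KN$.

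Several tools are borrowed. Diagonal preconditioning comes from \cite{PC}, and acceleration by restarted Halpern iteration from \cite{Lieder,LY}; see also \cite{AHLL}. Weights that minimize effective resistance are studied in \cite{GBS}, and our multiscale weights imitate chaining. The lower bound combines the chain problems of \cite{AS} with the polynomial method of query complexity \cite{NS,KSW}. Square roots of hitting times, and obstructions from many distant sites, are familiar in quantum search on graphs \cite{Sz,Bel,AA}.

Section~\ref{sec:form} defines the condition number. Section~\ref{sec:alg} presents the algorithm, its rate and the preconditioner. Section~\ref{sec:lower} contains the lower bounds.

\section{Problem Formulation}\label{sec:form}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|u\|_S^2=\langle u,Su\rangle$.

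\begin{ass}
For $i=1,\dots,N$:
\begin{enumerate}[(i)]
\item $f_i$ and $g_i$ are proper closed convex functions;
\item $\|C_i\|\le1$ (each agent can arrange this by rescaling the argument of $g_i$).
\end{enumerate}
\end{ass}

\begin{ass}
The undirected graph $G=(V,E)$, with $V=\{1,\dots,N\}$, is connected, and $N\ge2$.
\end{ass}

A \emph{configuration} is a family $\zeta=(x_i,s_i,z_i,y_i)_{i\in V}$ with $s_i\in\partial f_i(x_i)$ and $y_i\in\partial g_i(z_i)$. We write $t_i=s_i+C_i^\top y_i$ and use bold letters for stacked vectors. A configuration is \emph{optimal} if
\begin{equation}\label{eq:kkt}
x_1=\dots=x_N,\qquad z_i=C_ix_i\quad(i\in V),\qquad \sum_i t_i=0 .
\end{equation}
The common value $x^\star$ then belongs to the set $S^\star$ of minimizers of \eqref{eq:problem}. We put
\[
\err(\bm x)=\inf_{x^\star\in S^\star}\max_i\|x_i-x^\star\|.
\]

\begin{ass}
An optimal configuration exists.
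\end{ass}

These assumptions are in force from now on. We measure the violation of \eqref{eq:kkt} in a way that is not diluted by agents who hold no data. For $\bm\xi,\bm t\in(\R^n)^N$ let
\begin{align*}
\|\bm\xi\|_{(\infty)}&=\min\{\|U\|_F\ :\ \xi_i=U\alpha_i,\ \|\alpha_i\|\le1\text{ for all }i\},\\
\|\bm t\|_{(1)}&=\max\{\|\textstyle\sum_i t_i\alpha_i^\top\|_F\ :\ \|\alpha_i\|\le1\text{ for all }i\},
\end{align*}
where the vectors $\alpha_i$ have any common finite dimension. These are a standard factorization norm and its dual. For $n=1$ they are the $\ell_\infty$ and $\ell_1$ norms, and in general
\[
\max_i\|\xi_i\|\le\|\bm\xi\|_{(\infty)},\qquad \|\bm t\|_{(1)}\le\sum_i\|t_i\|.
\]
Define
\begin{align*}
\res(\zeta)&=\max\Big\{\min_{c\in\R^n}\|(x_i-c)_i\|_{(\infty)},\ \|(z_i-C_ix_i)_i\|,\ \big\|\textstyle\sum_it_i\big\|\Big\},\\
\dist(\zeta)&=\min_{\zeta^\star\text{ optimal}}\max\Big\{\max_i\|x_i-x^\star\|,\ \|\bm y-\bm y^\star\|,\ \|\bm t-\bm t^\star\|_{(1)}\Big\}.
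\end{align*}

\begin{deff}[Condition number]\label{def:K}
Let $K\ge1$ and $\varrho\in\,]0,\infty]$. Problem \eqref{eq:problem} is $(K,\varrho)$-conditioned if $\dist(\zeta)\le K\res(\zeta)$ for every configuration with $K\res(\zeta)\le\varrho$.
\end{deff}

The graph does not appear in this definition. By the two norm inequalities above, it suffices to verify the bound with a maximum and a sum over the agents in place of $\|\cdot\|_{(\infty)}$ and $\|\cdot\|_{(1)}$. For a single agent it is the ordinary Euclidean error bound. Below, $\cond(F)$ is the ratio of the largest to the smallest nonzero singular value of $F$.

\begin{prop}\label{prop:K}
\begin{enumerate}[(i)]
\item If all $f_i,g_i$ are PLQ, then for every finite $\varrho$ the problem is $(K,\varrho)$-conditioned for some $K$.
\item Let $Fx=b$ be a consistent linear system, each equation of which is held by at least one agent. Let $f_i$ be the indicator of the solution set of the equations of agent $i$, and let $g_i=0$, $C_i=0$. Then the problem is $(1+\cond(F),\infty)$-conditioned.
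\item Let $C$ have row blocks $C_i$, let $\|C\|\le1$, and let $f_i=0$ for $i\ge2$. If the single-agent problem with data $f_1$, $\bm z\mapsto\sum_ig_i(z_i)$ and $C$ is $(K,\varrho)$-conditioned, then \eqref{eq:problem} is $(7K,\varrho)$-conditioned.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The configurations form a finite union of polyhedra \cite[Proposition 12.30]{RW}, and $\res(\zeta)$ is a norm of a linear function of $\zeta$. A set-valued mapping whose graph is a finite union of polyhedra is locally upper Lipschitz \cite{Rob}. Apply this at $0$ to the mapping from values of the linear function to configurations. It gives $K_0,\delta_0>0$ such that $\dist\le K_0\res$ whenever $\res\le\delta_0$. Take $K=\max\{1,K_0,\varrho/\delta_0\}$. This is the argument of \cite{LSP}.

For the other two parts let $\varepsilon=\res(\zeta)$ and write $x_i=c+U\alpha_i$ with $\|U\|_F\le\varepsilon$ and $\|\alpha_i\|\le1$.

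(ii) If agent $i$ holds row $F_l$, then $|F_lc-b_l|=|F_lU\alpha_i|\le\|F_lU\|$. Hence $\|Fc-b\|\le\|F\|\varepsilon$, and some solution $x^\star$ satisfies $\|x_i-x^\star\|\le(1+\cond(F))\varepsilon$ for all $i$. Next, $\sum_is_i=F^\top\lambda$ for some $\lambda$ with $\|F\|\|\lambda\|\le\cond(F)\varepsilon$. Assign each row to one of its holders, and let $d_i$ be the sum of $\lambda_lF_l^\top$ over the rows assigned to $i$. The vectors $s_i^\star=s_i-d_i\in\partial f_i(x^\star)$ sum to zero. For any $\alpha_i'$ in the unit ball, $\sum_id_i\alpha_i'^\top=F^\top\Lambda$, where row $l$ of $\Lambda$ has norm at most $|\lambda_l|$. So $\|\bm d\|_{(1)}\le\|F\|\|\lambda\|$.

(iii) We have $\sum_i\|C_i(x_i-x_1)\|^2\le4\|CU\|_F^2\le4\varepsilon^2$. Thus the single-agent configuration $(x_1,s_1,\bm z,\bm y)$ has residual at most $3\varepsilon$. If $7K\varepsilon\le\varrho$, there is an optimal one with $\|x_1-x^\star\|\le3K\varepsilon$ and $\|\bm y-\bm y^\star\|\le3K\varepsilon$. Then $\|x_i-x^\star\|\le5K\varepsilon$ and $\|s_1-s_1^\star\|\le\varepsilon+3K\varepsilon$. As in (ii), $\|(C_i^\top(y_i-y_i^\star))_i\|_{(1)}\le\|\bm y-\bm y^\star\|$. Hence $\|\bm t-\bm t^\star\|_{(1)}\le7K\varepsilon$.
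\end{proof}

\section{Preconditioned Primal-Dual Algorithms}\label{sec:alg}

We regard the edge stepsizes of \cite{LSP} as conductances. Let $\kappa=(\kappa_e)_{e\in E}$ be nonnegative weights whose support connects $V$. Edges of weight zero are not used and are omitted from all formulas. Let $R_{ij}$ be the effective resistance between $i$ and $j$, and put
\[
W(\kappa)=\sum_e\kappa_e,\qquad R(\kappa)=\max_{i,j}R_{ij},\qquad H(G)=\min_\kappa W(\kappa)R(\kappa).
\]
We recall some classical facts \cite{LP}. The resistance $R_{ij}$ is the least energy $\sum_e\phi_e^2/\kappa_e$ of a unit flow $\phi$ from $i$ to $j$. Its inverse is the least energy $\sum_{e=(l,m)}\kappa_e(\varphi_l-\varphi_m)^2$ of a potential with $\varphi_i=0$, $\varphi_j=1$. Resistance is a metric, and $2W(\kappa)R_{ij}$ is the commute time between $i$ and $j$. Foster's identity $\sum_{e=(i,j)}\kappa_eR_{ij}=N-1$ gives $H(G)\ge N-1$.

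Choose weights $\kappa$, a number $h$, and stepsizes such that
\begin{equation}\label{eq:steps}
W(\kappa)\le h,\qquad R(\kappa)\le h,\qquad \tau=\frac1h,\qquad \sigma_i^{-1}=4\Big(\tau+2\sum_{j\in\mathcal N_i}\kappa_{ij}\Big),
\end{equation}
where $\mathcal N_i$ is the set of neighbors of $i$. The product $WR$ is invariant under scaling of $\kappa$, so $h=\sqrt{H(G)}$ is possible. Since $h^2\ge N-1\ge N/2$, we have $h\ge1$ and
\begin{equation}\label{eq:mass}
\sum_i\sigma_i^{-1}=4N/h+16W(\kappa)\le24h .
\end{equation}

\begin{algorithm}[H]
\caption{}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} stepsizes \eqref{eq:steps}, $\theta\in[1,2]$, period $J$, points $x_i^0\in\R^n$, and $y_i^0=0$, $\rho_i^0=0$.
\For{$k=0,1,\dots$ and each agent $i$}
\State \emph{Local steps:}
\State \quad $\hat x_i^k=\prox_{\sigma_if_i}(x_i^k-\sigma_i\rho_i^k-\sigma_iC_i^\top y_i^k)$
\State \quad $\bar y_i^k=\prox_{\tau g_i^*}\big(y_i^k+\tau C_i(\theta\hat x_i^k+(1-\theta)x_i^k)\big)$
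\State \quad $\hat y_i^k=\bar y_i^k+\tau(2-\theta)C_i(\hat x_i^k-x_i^k)$
\State \emph{Communication of $\tilde x_i^k=2\hat x_i^k-x_i^k$:}
\State \quad $\hat\rho_i^k=\rho_i^k+\sum_{j\in\mathcal N_i}\kappa_{ij}(\tilde x_i^k-\tilde x_j^k)$
\State \emph{Plain version:} $(x_i,y_i,\rho_i)^{k+1}=(\hat x_i,\hat y_i,\hat\rho_i)^k$
\State \emph{Anchored version, with $l=k\bmod J$:} $(x_i,y_i,\rho_i)^{k+1}=\frac{l+1}{l+2}(\hat x_i,\hat y_i,\hat\rho_i)^k+\frac1{l+2}(x_i,y_i,\rho_i)^{k-l}$
\EndFor
\end{algorithmic}
\end{algorithm}

The plain version is the algorithm of \cite{LSP}. The anchored version stores one more copy of the local variables and sends the same messages. We allow $J=\infty$, meaning $l=k$. In both versions $\hat{\bm x}^k$ is available after $k$ rounds.

For the analysis, orient the edges and let $(A\bm x)_e=x_i-x_j$ for $e=(i,j)$. Introduce edge variables $w$ with $\bm\rho=A^\top w$ and $w^0=0$. Put $v=(\bm y,w)$, $u=(\bm x,v)$ and $B\bm x=((C_ix_i)_i,A\bm x)$. The operator
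\[
T(u)=\Big(\big(\partial f_i(x_i)+C_i^\top y_i+(A^\top w)_i\big)_i,\ \big(\partial g_i^*(y_i)-C_ix_i\big)_i,\ -A\bm x\Big)
\]
is monotone. Its set of zeros $Z$ consists of the points $(\bm x^\star,\bm y^\star,w^\star)$ that come from an optimal configuration and satisfy $A^\top w^\star=-\bm t^\star$.

Let $\Sigma=\blkdiag(\sigma_iI)$, let $\Gamma$ be block diagonal with blocks $\tau I$ and $\kappa_eI$, and let $a=2-\theta\in[0,1]$. Write $\Phi u=(\hat{\bm x},\hat v)$ for one plain step, where $\hat w_e=w_e+\kappa_e(A\tilde{\bm x})_e$. Let $\bar u=(\hat{\bm x},\hat v-a\Gamma B(\hat{\bm x}-\bm x))$, whose $\bm y$-part is $\bar{\bm y}$. The optimality conditions of the proximal steps read
\begin{equation}\label{eq:incl}
S(u-\Phi u)\in T(\bar u),\qquad
S=\begin{bmatrix}\Sigma^{-1}+aB^\top\Gamma B&-B^\top\\-B&\Gamma^{-1}\end{bmatrix}.
\end{equation}
The subgradients selected in \eqref{eq:incl} define a configuration $\zeta(u)=(\hat x_i,s_i,z_i,\bar y_i)_i$. Points of $Z$ are fixed by $\Phi$. The first lemma is a diagonal version of an estimate in \cite{AFBA}.

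\begin{lem}\label{lem:ne}
Let $S_0=\blkdiag(\Sigma^{-1},\Gamma^{-1})$. Then $\frac12S_0\preceq S\preceq2S_0$, and for all $u,u'$,
\[
\|\Phi u-\Phi u'\|_S^2\le\|u-u'\|_S^2-\tfrac18\|(u-\Phi u)-(u'-\Phi u')\|_S^2 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:steps},
\begin{equation}\label{eq:B}
\|B\bm x\|_\Gamma^2\le\sum_i\Big(\tau+2\sum_{j\in\mathcal N_i}\kappa_{ij}\Big)\|x_i\|^2=\tfrac14\|\bm x\|_{\Sigma^{-1}}^2 ,
\end{equation}
which gives the first claim. Let $(\xi,\nu)=(u-\Phi u)-(u'-\Phi u')$. Monotonicity of $T$ and \eqref{eq:incl} yield
\[
\big\langle S(\xi,\nu),\ \Phi u-\Phi u'+(0,a\Gamma B\xi)\big\rangle\ge0.
\]
This is the same as $\|\Phi u-\Phi u'\|_S^2\le\|u-u'\|_S^2-Q$, where
\[
Q=\|\xi\|_{\Sigma^{-1}}^2+3a\|B\xi\|_\Gamma^2-2(1+a)\langle B\xi,\nu\rangle+\|\nu\|_{\Gamma^{-1}}^2 .
\]
Now $2(1+a)\langle B\xi,\nu\rangle\le\frac43(1+a)^2\|B\xi\|_\Gamma^2+\frac34\|\nu\|^2_{\Gamma^{-1}}$, and $\frac43(1+a)^2-3a\le\frac73$ on $[0,1]$. With \eqref{eq:B} we get $Q\ge\frac14\|(\xi,\nu)\|_{S_0}^2\ge\frac18\|(\xi,\nu)\|_S^2$.
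\end{proof}

The next lemma takes the place of the usual spectral gap estimate.

\begin{lem}\label{lem:flow}
\begin{enumerate}[(i)]
\item $\|(x_i-x_1)_i\|_{(\infty)}^2\le h\sum_e\kappa_e\|(A\bm x)_e\|^2$ for all $\bm x$.
\item If $\sum_id_i=0$, there is $w$ with $A^\top w=\bm d$ and $\sum_e\|w_e\|^2/\kappa_e\le h\|\bm d\|_{(1)}^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\phi^i$ be the unit flow of least energy from $i$ to node $1$, with $\phi^1=0$. The vectors $\alpha_i=(\phi^i_e/\sqrt{h\kappa_e})_e$ satisfy $\|\alpha_i\|^2=R_{i1}/h\le1$.

For (i), note that $x_i-x_1=\sum_e\phi_e^i(A\bm x)_e=U\alpha_i$, where $U$ has columns $\sqrt{h\kappa_e}(A\bm x)_e$. For (ii), take $w_e=\sum_i\phi^i_ed_i$. Then $A^\top w=\bm d$, and $w_e/\sqrt{h\kappa_e}$ is column $e$ of $\sum_id_i\alpha_i^\top$.
\end{proof}

We can now transfer the error bound to the network. Define the normalized step length and distance
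\[
\delta(u)=8\sqrt h\,\|u-\Phi u\|_S,\qquad \Delta(u)=\frac1{8\sqrt h}\min_{u^\star\in Z}\|u-u^\star\|_S .
\]

\begin{lem}\label{lem:eb}
For every $u$, $\res(\zeta(u))\le\delta(u)$. If the problem is $(K,\varrho)$-conditioned and $K\delta(u)\le\varrho$, then $\err(\hat{\bm x})\le K\delta(u)$ and $\Delta(u)\le K\delta(u)$.
\end{lem}

\begin{proof}
Write $\delta=\delta(u)$, $\bar u=(\hat{\bm x},\bar{\bm y},\bar w)$ and $\eta=S(u-\Phi u)$. By \eqref{eq:incl} the blocks of $\eta$ are
\[
\eta^x_i=t_i+(A^\top\bar w)_i,\qquad \eta_i^y=z_i-C_i\hat x_i,\qquad \eta^w=-A\hat{\bm x}.
\]
Lemma~\ref{lem:ne} gives $\|\eta\|_{S_0^{-1}}\le\sqrt2\|u-\Phi u\|_S$. Since $\sum_i(A^\top\bar w)_i=0$, the Cauchy--Schwarz inequality and \eqref{eq:mass} yield
\[
\Big\|\sum_it_i\Big\|\le\sum_i\|\eta_i^x\|\le\sqrt{24h}\,\|\eta\|_{S_0^{-1}}\le\delta .
\]
The other two terms of the residual are at most $\sqrt h\|\eta\|_{S_0^{-1}}$, by Lemma~\ref{lem:flow}(i) and by $\tau=1/h$. This proves the first claim.

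If $K\delta\le\varrho$, choose an optimal $\zeta^\star$ at distance at most $K\delta$ from $\zeta(u)$. This bounds $\err(\hat{\bm x})$. The blocks of $\bm d=A^\top\bar w+\bm t^\star=\eta^x-(\bm t-\bm t^\star)$ sum to zero, and $\|\bm d\|_{(1)}\le\delta+K\delta\le2K\delta$. Subtracting the vector of Lemma~\ref{lem:flow}(ii) from $\bar w$ gives $w^\star$ with $A^\top w^\star=-\bm t^\star$. Then $u^\star=(\bm x^\star,\bm y^\star,w^\star)\in Z$, and the three blocks contribute
\[
\|\bar u-u^\star\|_{S_0}^2\le(24+1+4)\,h(K\delta)^2 .
\]
By \eqref{eq:B}, $\|u-\bar u\|_{S_0}\le\frac32\|u-\Phi u\|_{S_0}$, so $\|u-\bar u\|_S\le3\|u-\Phi u\|_S$. As $K,h\ge1$,
\[
\|u-u^\star\|_S\le\big(\sqrt{58}+\tfrac38\big)\sqrt h\,K\delta\le8\sqrt h\,K\delta .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
Consider Algorithm~\ref{alg}. Let $\varrho_0<\infty$ satisfy $\max\{\max_i\|x_i^0-x^\star\|,\|\bm y^\star\|,\|\bm t^\star\|_{(1)}\}\le\varrho_0$ for some optimal configuration.
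\begin{enumerate}[(i)]
\item The anchored version with $J=\infty$ satisfies $\res(\zeta(u^k))\le128\,h\varrho_0/(k+1)$.
\item Let the problem be $(K,\varrho_0)$-conditioned. The anchored version with finite $J\ge256Kh$ satisfies $\err(\hat{\bm x}^{mJ})\le2^{-m}\varrho_0$ for all integers $m\ge1$.
\item Let the problem be $(K,\varrho_0)$-conditioned. The plain version satisfies $\err(\hat{\bm x}^k)\le2^{-m}\varrho_0$ for all integers $m\ge1$ and $k\ge m\lceil2^{17}K^2h^2\rceil$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma~\ref{lem:flow}(ii) with $\bm d=-\bm t^\star$, together with \eqref{eq:mass}, gives $u^\star\in Z$ with $\|u^0-u^\star\|_{S_0}^2\le26h\varrho_0^2$. Hence $\Delta(u^0)\le\varrho_0$.

We use the following theorem of \cite{Lieder}. If $\Phi$ is nonexpansive on a Hilbert space, $u^\star$ is a fixed point, and $u^{k+1}=\frac{k+1}{k+2}\Phi u^k+\frac1{k+2}u^0$, then $\|u^k-\Phi u^k\|\le2\|u^0-u^\star\|/(k+1)$. By Lemma~\ref{lem:ne} it applies in the norm $\|\cdot\|_S$, so the anchored version satisfies
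\[
\delta(u^k)\le128\,h\,\Delta(u^0)/(k+1)\qquad(k\le J).
\]
With Lemma~\ref{lem:eb} this proves (i). If $J\ge256Kh$, then $K\delta(u^J)\le\Delta(u^0)/2\le\varrho_0$. By Lemma~\ref{lem:eb}, both $\err(\hat{\bm x}^J)$ and $\Delta(u^J)$ are at most $\Delta(u^0)/2$. Induction over the periods proves (ii).

For the plain version, Lemma~\ref{lem:ne} shows that $\|u^k-\Phi u^k\|_S$ is nonincreasing and that $\sum_k\|u^k-\Phi u^k\|_S^2\le8\|u^0-u^\star\|_S^2$ for all $u^\star\in Z$. Hence $\delta(u^k)\le64h\Delta(u^0)\sqrt{8/(k+1)}$. So $K\delta(u^k)\le\Delta(u^0)/2$ for all $k\ge2^{17}K^2h^2$, and the same induction proves (iii).
\end{proof}

\subsection{Distributed Preconditioning}

Let $d(i,j)$ be the graph distance and $D$ the diameter. Call a set of nodes \emph{$r$-separated} if distinct members are at distance at least $r$, and let $P(r)$ be the largest size of such a set. Define
\[
\Psi(G)=\max_{r\in\{1,\dots,D\}}r\sqrt{P(r)} .
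\]
We construct weights one scale at a time. Let $L=\lfloor\log_2D\rfloor$. For $j=0,\dots,L+1$ choose a $2^j$-separated set $V_j$ that is maximal under inclusion. Then $V_0=V$, and $V_{L+1}$ is a single node. Start from $\kappa=0$. For $j=0,\dots,L$, every node of $V_j$ selects a shortest path to $V_{j+1}$ and adds $|V_j|^{-1/2}$ to the weight of each edge on that path.

\begin{thm}\label{thm:geom}
These weights satisfy \eqref{eq:steps} with $h=4\sum_{j=0}^L2^j\sqrt{|V_j|}$. Moreover,
\begin{equation}\label{eq:chain}
\tfrac13\Psi(G)\le\sqrt{H(G)}\le4\sum_{j=0}^L2^j\sqrt{P(2^j)}\le4\log_2(2D)\,\Psi(G).
\end{equation}
\end{thm}

\begin{proof}
By maximality of $V_{j+1}$, the paths of level $j$ have fewer than $2^{j+1}$ edges. Together they add at most $2^{j+1}\sqrt{|V_j|}$ to $W(\kappa)$, so $W(\kappa)\le h/2$. The resistance between the ends of one such path is also at most $2^{j+1}\sqrt{|V_j|}$. Every node reaches $V_{L+1}$ by following one path of each level. The triangle inequality for resistance gives $R(\kappa)\le h$. This proves the upper bounds.

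For the lower bound take any weights, any $r\le D$, and an $r$-separated set of size $P(r)\ge2$. For $i$ in this set consider the potential $\max\{r/2-d(i,\cdot),0\}$. These potentials are $1$-Lipschitz and have disjoint supports, so at most two of them vary along a given edge. One of them therefore has energy at most $2W(\kappa)/P(r)$. It takes both values $0$ and $r/2$, so $R(\kappa)\ge r^2P(r)/(8W(\kappa))$.
\end{proof}

No eigenvalue or resistance has to be computed. The set $V_j$ is a maximal independent set of the graph that joins nodes at distance less than $2^j$. Luby's algorithm \cite{Luby} finds it in $O(2^j\log N)$ rounds with high probability, if message size is unrestricted. The paths and the numbers $|V_j|$ are obtained by breadth-first search. The whole setup takes $O(D\log N)$ rounds and does not involve the costs.

\subsection{Special Cases}

On every graph $\Psi(G)\ge\max\{\sqrt N,D\}$ and $P(r)\le2N/r$ for $r\le D$. The sum in \eqref{eq:chain} is therefore always $O(\sqrt{ND})$. Suppose instead that every ball of radius $r\le D$ has at least $cr^\gamma$ nodes, for fixed $c>0$ and $\gamma>2$. Then $P(r)=O(N/r^\gamma)$ and the sum is $O(\sqrt N)$. These observations give the following orders.

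\begin{center}
\begin{tabular}{lc}
\hline
Graph & $\Psi(G)$ and $\sqrt{H(G)}$\\
\hline
complete graph, hypercube, bounded-degree expander & $\Theta(\sqrt N)$\\
cubic grid of fixed dimension at least $3$ & $\Theta(\sqrt N)$\\
paths of equal length joined at one end & $\Theta(\sqrt{ND})$\\
path, cycle & $\Theta(N)$\\
\hline
\end{tabular}
\end{center}

On the square grid $\Psi(G)=\Theta(\sqrt N)$, and all scales contribute equally to the sum.

\section{Lower Bounds}\label{sec:lower}

All problems in this section are linear systems as in Proposition~\ref{prop:K}(ii). We first show that Theorem~\ref{thm:upper}(iii) with $h=\sqrt{H(G)}$ cannot be improved by other stepsizes or another $\theta$.

\begin{thm}\label{thm:plain}
Let $K\ge4$. Run the plain version with any $\theta\ge0$ and any positive stepsizes, not necessarily those of \eqref{eq:steps}. There are a $(K,\infty)$-conditioned PLQ problem with $n=2$ and an initial point $\bm x^0$ such that
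\[
\limsup_{k\to\infty}\ \err(\bm x^k)^{1/k}\ge\Big(1-\frac{11}{K^2H(G)}\Big)^{1/2}.
\]
\end{thm}

\begin{proof}
Let $f_i$ be the indicator of a subspace $X_i$. Let $\Pi$ be the projection onto $X=\prod_iX_i$, and let $\mathcal L$ be the Laplacian with weights $\kappa$, acting on stacked vectors. For $\bm x^0\in X$ and any $\theta$ the iteration gives $\bm x^1=\bm x^0$ and
\[
\bm x^{k+2}-2\bm x^{k+1}+\bm x^k=-\Pi\Sigma\mathcal L(2\bm x^{k+1}-\bm x^k).
\]
On $X$ the operator $\Pi\Sigma\mathcal L$ is self-adjoint for the inner product defined by $\Sigma^{-1}$. Its Rayleigh quotient is $\langle\mathcal L\bm x,\bm x\rangle/\|\bm x\|^2_{\Sigma^{-1}}$. If $\bm x^0$ is an eigenvector with eigenvalue $\lambda>0$, then $\err(\bm x^0)>0$ and $\bm x^k=a_k\bm x^0$. Here $a_0=a_1=1$, and $(a_k)$ obeys the recurrence with characteristic polynomial
\[
\chi(z)=z^2-2(1-\lambda)z+(1-\lambda).
\]

Suppose first that $\sigma_i\sum_j\kappa_{ij}>4/3$ for some $i$. Take every subspace equal to $\R^2$, which gives a $(1,\infty)$-conditioned problem. Some eigenvalue exceeds $4/3$, so $\chi(-1)=4-3\lambda<0$ and $\chi$ has a root below $-1$. This root occurs in $(a_k)$, because $a_0=a_1$ and $\chi(1)\ne0$. The error then grows geometrically.

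Otherwise $\sum_i\sigma_i^{-1}\ge\frac32W(\kappa)$. Choose $i,j$ with $R_{ij}=R(\kappa)$ and put $\gamma=4/K$. Let $X_i$ and $X_j$ be the lines spanned by $(1,0)$ and $(1,\gamma)$, and let the other subspaces be $\R^2$. The matrix with rows $(0,1)$ and $(-\gamma,1)$ has condition number at most $3/\gamma$. So the problem is $(K,\infty)$-conditioned.

Let $\varphi$ be the potential of least energy with $\varphi_i=0$ and $\varphi_j=1$. The vector with blocks $(1,\gamma\varphi_l)$ lies in $X$. Its Rayleigh quotient bounds the smallest eigenvalue:
\[
\lambda\le\frac{\gamma^2/R(\kappa)}{\frac32W(\kappa)}\le\frac{11}{K^2H(G)}<1 .
\]
Also $\lambda>0$, because the two lines meet only at $0$. Both roots of $\chi$ then have modulus $\sqrt{1-\lambda}$.
\end{proof}

We turn to general algorithms. The model is that of \cite{S17,S18}, with proximal mappings as the oracle and with free local computation.

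\begin{deff}[Span method]
Every agent initially holds the vector $0$. Between rounds, agent $i$ may, any finite number of times, form a linear combination of vectors it holds or apply $\prox_{\sigma f_i}$ to one of them. In each round it may send any of its vectors to its neighbors. The real coefficients and the stepsizes $\sigma>0$ may depend on the graph and on the whole problem in an arbitrary way.
\end{deff}

Operations with $g_i$ and $C_i$ are omitted because these vanish here. Algorithm~\ref{alg} started at $0$ is a span method. So are distributed ADMM, methods that aggregate over spanning trees, and their variants with momentum, line search or adaptive weights.

\begin{thm}\label{thm:lower}
For every connected graph $G$, every $K\ge4$ and every $k\ge0$, there is a linear system with $\cond(F)\le K-1$, a unique solution $x^\star\ne0$, and an assignment of each equation to one or more agents, with the following property. Every vector $x$ held by any agent after $k$ rounds of any span method satisfies
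\[
\|x-x^\star\|\ge\frac14\exp\Big(-\frac{56}K\Big(1+\frac k{\Psi(G)}\Big)\Big)\|x^\star\| .
\]
\end{thm}

The system consists of many copies of a chain of equations, each copy placed differently on an $r$-separated set. A span method treats all copies with the same coefficients. Its output is therefore a polynomial in the placement, of degree about $k/r$. We show that each link of the chain uses up degree of order $\sqrt{P(r)}$.

\begin{proof}
\emph{Step 1: the system.} Choose $r$ attaining $\Psi(G)$ and let $p=\lfloor P(r)/2\rfloor\ge P(r)/3$. Take two disjoint subsets $V_{\rm odd},V_{\rm even}$, each of size $p$, of one $r$-separated set. Put
\[
q=1-2/K,\qquad \nu=1+\lfloor k/r\rfloor,\qquad \ell=\lceil8\nu/\sqrt p\,\rceil+2 .
\]
The \emph{chain} is the following system in $\xi\in\R^{2\ell}$:
\[
\xi_1=1,\qquad \xi_t-q\xi_{t-1}=0\quad(t=2,\dots,2\ell).
\]
Its solution is $\xi_t=q^{t-1}$. Its singular values lie in $[1-q,1+q]$, so its condition number is at most $K-1$.

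A \emph{placement} $\pi=(I_1,\dots,I_{2\ell})$ gives equation $t$ to a set of agents $I_t$. This set is contained in $V_{\rm odd}$ for odd $t$ and in $V_{\rm even}$ for even $t$. Call $\pi$ \emph{complete} if no $I_t$ is empty. Let $\mu$ be a probability distribution on complete placements. It is fixed in Step~4 and does not depend on the method.

The system $Fx=b$ is block diagonal, with one copy of the chain for each complete $\pi$. That copy is placed according to $\pi$, and its right-hand side is multiplied by $\sqrt{\mu(\pi)}$. Then $\cond(F)\le K-1$ and $\|x^\star\|^2=\sum_{t\le2\ell}q^{2(t-1)}$.

Run the method on this system and record its operations and coefficients. Repeat the same operations on a single unscaled chain with an arbitrary placement $\pi$, complete or not. Let $\xi(\pi)$ be the vector that corresponds to $x$. Each proximal step is a projection, which acts on the blocks separately and is jointly linear in its argument and the right-hand side. Hence block $\pi$ of $x$ equals $\sqrt{\mu(\pi)}\,\xi(\pi)$. With $Y_t=\xi_t(\pi)/q^{t-1}$ we obtain
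\begin{equation}\label{eq:errsum}
\|x-x^\star\|^2=\sum_{t\le2\ell}q^{2(t-1)}\,\E_\mu(Y_t-1)^2 .
\end{equation}
We will show that
\begin{equation}\label{eq:goal}
\E_\mu(Y_t-1)^2\ge\tfrac18\qquad\text{for }\ell<t\le2\ell .
\end{equation}

\emph{Step 2: the output is a polynomial of low degree.} Let $\beta_{i,s}\in\{0,1\}$ indicate whether $i\in I_s$, and let $a_s$ be the normal vector of equation $s$. Equations of equal parity have disjoint supports. The projection of agent $i$ is therefore $\xi\mapsto\xi-Q_i\xi+c_i$, where
\[
Q_i=\sum_s\beta_{i,s}\frac{a_sa_s^\top}{\|a_s\|^2},\qquad c_i=\beta_{i,1}a_1,\qquad Q_i^2=Q_i,\qquad Q_ic_i=c_i .
\]
We claim that every vector held by agent $j$ after $k'$ rounds is a linear combination, with coefficients independent of $\beta$, of terms $Q_{i_m}\cdots Q_{i_2}c_{i_1}$. In each term the indices lie in $V_{\rm odd}\cup V_{\rm even}$, consecutive indices differ, and
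\[
d(i_1,i_2)+\dots+d(i_{m-1},i_m)+d(i_m,j)\le k' .
\]
This follows by induction on the operations. Sending a vector increases the left side by at most one. The term $c_j$ has left side zero. Applying $Q_j$ leaves a term unchanged if $i_m=j$, and otherwise appends $j$ without changing the left side.

By $r$-separation, $m\le\nu$ when $k'\le k$. Each factor is linear in $\beta$. After reducing by $\beta_{i,s}^2=\beta_{i,s}$, we see that $Y_t$ is a multilinear polynomial in $\beta$ of degree at most $\nu$.

Suppose that $I_s$ is empty. The vectors supported on coordinates smaller than $s$ then form a subspace that contains every $c_i$ and is invariant under every $Q_i$. So $Y_t=0$ for $t\ge s$. Multilinear representations on the Boolean cube are unique. Hence, for each $s\le t$, every monomial of $Y_t$ contains some variable $\beta_{i,s}$.

If $p<8$, then $\ell\ge\nu$. In this case $Y_t=0$ for $t>\ell$, and \eqref{eq:goal} holds for any $\mu$. Assume from now on that $p\ge8$, and fix $t>\ell$.

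\emph{Step 3: reduction to one variable.} For $\lambda\in[0,1]$ define a distribution $\mu_\lambda$ on complete placements, with expectation $\E_\lambda$, as follows. The sets $I_s$ are independent. The size $m_s=|I_s|$ has law $1+\operatorname{Binomial}(p-1,\lambda)$, and $I_s$ is uniform given its size. Put
\[
\psi_t(\lambda)=\E_\lambda\Big[\frac{Y_t}{m_1\cdots m_\ell}\Big].
\]
Consider a monomial of $Y_t$ that has $e_s$ variables belonging to equation $s$. Given the sizes, its expectation is
\[
\prod_s\frac{m_s(m_s-1)\cdots(m_s-e_s+1)}{p(p-1)\cdots(p-e_s+1)} .
\]
This polynomial in the sizes has degree at most $\nu$. It is divisible by $m_1\cdots m_\ell$, because $e_s\ge1$ for $s\le\ell$. The $e$-th moment of a binomial variable is a polynomial of degree at most $e$ in $\lambda$. Thus $\psi_t$ is a polynomial of degree at most $\nu$.

Let $\varepsilon_t(\lambda)=(\E_\lambda(Y_t-1)^2)^{1/2}$. At $\lambda=0$ all sizes equal one, so
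\begin{equation}\label{eq:at0}
\psi_t(0)\ge1-\varepsilon_t(0).
\end{equation}
For $\lambda\ge4/p$ we have
\[
\E_\lambda m_s^{-2}\le\E_\lambda m_s^{-1}=\frac{1-(1-\lambda)^p}{p\lambda}\le\frac14 .
\]
Independence and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:away}
|\psi_t(\lambda)|\le2^{-\ell}\big(1+\varepsilon_t(\lambda)\big)\qquad\text{for }\lambda\in[4/p,1].
\end{equation}

\emph{Step 4: choice of $\mu$.} Let $\lambda_0,\dots,\lambda_\nu$ be the extremal points of the Chebyshev polynomial $T_\nu$, transplanted to $[4/p,1]$. Lagrange interpolation gives numbers $\omega_j$ such that $\psi(0)=\sum_j\omega_j\psi(\lambda_j)$ for every polynomial $\psi$ of degree at most $\nu$. The $\omega_j$ alternate in sign, as do the extremal values $\pm1$ of $T_\nu$. Therefore
\[
\Omega:=\sum_j|\omega_j|=T_\nu\Big(\frac{1+4/p}{1-4/p}\Big)\le\Big(\frac{1+2/\sqrt p}{1-2/\sqrt p}\Big)^\nu\le e^{5\nu/\sqrt p}\le2^{\ell-2},
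\]
where the middle inequality uses $p\ge8$. Define
\[
\mu=\frac12\mu_0+\frac12\sum_j\frac{|\omega_j|}\Omega\,\mu_{\lambda_j}.
\]
Suppose that \eqref{eq:goal} fails for $t$. Then $\varepsilon_t(0)\le\frac12$, and $\sum_j(|\omega_j|/\Omega)\varepsilon_t(\lambda_j)\le\frac12$ by Jensen's inequality. From \eqref{eq:at0} and \eqref{eq:away},
\[
\frac12\le\psi_t(0)\le\sum_j|\omega_j|\,|\psi_t(\lambda_j)|\le\frac32\,\Omega\,2^{-\ell}\le\frac38 .
\]
This contradiction proves \eqref{eq:goal}.

\emph{Step 5: conclusion.} By \eqref{eq:errsum} and \eqref{eq:goal},
\[
\|x-x^\star\|^2\ge\frac18\cdot\frac{q^{2\ell}}{1+q^{2\ell}}\,\|x^\star\|^2\ge\frac{q^{2\ell}}{16}\|x^\star\|^2 .
\]
Finally, $q\ge e^{-4/K}$ for $K\ge4$, and $\ell\le11+8k/(r\sqrt p)\le14(1+k/\Psi(G))$.
\end{proof}

The problem in Theorem~\ref{thm:lower} is PLQ and $(K,\infty)$-conditioned, and Theorem~\ref{thm:upper} applies to it with $\varrho_0=\|x^\star\|$. Let $k_\varepsilon$ be the least number of rounds in which a span method can guarantee error at most $\varepsilon\varrho_0$ on all $(K,\varrho_0)$-conditioned PLQ problems with initial distance at most $\varrho_0$. For $K\ge4$ and $0<\varepsilon<1$, Theorems~\ref{thm:upper}, \ref{thm:geom} and \ref{thm:lower} give
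\begin{equation}\label{eq:final}
\Psi(G)\Big(\frac K{56}\ln\frac1{4\varepsilon}-1\Big)\ \le\ k_\varepsilon\ \le\ \big\lceil1024\,K\Psi(G)\log_2(2D)\big\rceil\,\Big\lceil\log_2\frac1\varepsilon\Big\rceil .
\end{equation}

The same invariant governs general convex problems, where no error bound is available. Take $K=56(1+k/\Psi(G))$ in Theorem~\ref{thm:lower}. Every configuration whose points $x_i$ are held after $k$ rounds then has
\[
\res(\zeta)\ge\frac{\dist(\zeta)}K\ge\frac{\varrho_0}{610\,(1+k/\Psi(G))}.
\]
For $k\ge\Psi(G)$ this matches Theorem~\ref{thm:upper}(i) up to a factor of order $\log(2D)$.

Theorem~\ref{thm:lower} uses equations held by several agents, whereas Theorem~\ref{thm:plain} does not. Its large dimension is needed only against methods whose operations depend on the data. If the operations and coefficients are fixed in advance, \eqref{eq:errsum} shows that a single placement, in dimension $2\ell$, already gives the bound.

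\section{Conclusions}

We determined how the graph affects distributed proximal algorithms on PLQ problems of a given condition number. For the algorithm of \cite{LSP}, weights that minimize the largest commute time are optimal up to universal constants, and the rate is $1-\Theta(1/(K^2H(G)))$. Over all span methods the optimal number of rounds per digit is $K\Psi(G)$, up to a factor of order $\log(2D)$. It is attained by the same iteration, with a local averaging step and weights built from separated sets of nodes.

We have not closed the logarithmic gap in \eqref{eq:final} on graphs where many scales contribute equally, the square grid being the simplest example. It also remains to extend Theorem~\ref{thm:lower} beyond span methods and to find the corresponding rates for asynchronous algorithms.

\end{document}
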